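\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\dd{{\mathrm d}}
\def\ee{{\mathrm e}}
\def\II{{\mathrm I}}
\def\MM{{\mathcal M}}
\def\HH{{\mathcal H}}

\begin{document}
\title{Approximate Near Neighbors with a sublinear index and\\ sublinear reads, for every LSH exponent below one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Locality Sensitive Hashing (LSH) family with collision probabilities $p_1>p_2$ and exponent $\rho=\log p_1/\log p_2$ solves the Approximate Near Neighbor problem in space about $n^{1+\rho}$. Two general methods reach (near-)linear space. Projection to the Hamming cube saves a factor $n^{\delta}$ over brute force, but $\delta$ vanishes with $p_1$. Function inversion works only when $\rho$ is small.

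We show that, as far as access to the data is concerned, every exponent below one suffices, and the extra space can be sublinear. For each $\epsilon\in(0,1/2]$ there is $\delta=\Omega(\epsilon^3/\log(1/\epsilon))$ such that any family with $\rho\le 1-\epsilon$ and $n^{-\delta}\le p_1\le 1/2$ yields an index of $O(dn^{1-\delta})$ words over a read-only, unsorted array of $n$ points of $d$ words each. A query reads $O(n^{1-\delta})$ points in a single batch, and makes $O(n^{1-\delta})$ hash evaluations and distance computations. These counts omit a decoding step, which can take superlinear time. The total query time is sublinear if $\rho\le(1-\epsilon)/2$ and, by a second construction, for any constants $p_1>p_2$. The latter covers $\ell_1$ and $\ell_2$ with any fixed approximation factor $c>1$.

The index is a coded superposition of the hash tables, and the query may return a point that it never read. This is necessary: for some family, a single-batch method which must read its answer needs $n^{1-O(p_1)}$ reads, even with an index of $O(n\log n)$ bits.
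\end{abstract}

\section{Introduction}

We study near neighbor search in a metric space about which we know only that it admits locality sensitive hashing. How much memory is needed, besides the dataset, for a query to look at only a polynomially small fraction of the data?

\begin{dfn}[$(c,r)$-ANN problem]
Let $(\MM,\dd_\MM)$ be a metric space, $r>0$ and $c>1$. Preprocess $n$ points $P\subseteq\MM$ so that a query $q\in\MM$ is answered either by a point of $P$ within distance $cr$ of $q$, or by ``no''. For each fixed $q$ which is within distance $r$ of $P$, a point must be returned with probability at least $4/5$.
\end{dfn}

A point is \emph{far} if its distance from the query exceeds $cr$.

\begin{dfn}
Let $0<p_2<p_1<1$. A distribution $\HH$ of functions on $\MM$ is $(p_1,p_2,r,cr)$-sensitive if, for $h\sim\HH$,
\begin{itemize}
\item $\Pr[h(x)=h(y)]\ge p_1$ whenever $\dd_\MM(x,y)\le r$,
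\item $\Pr[h(x)=h(y)]\le p_2$ whenever $\dd_\MM(x,y)\ge cr$.
\end{itemize}
Its exponent is $\rho=\log p_1/\log p_2$.
\end{dfn}

The classical data structure~\cite{IM98,HIM12} keeps about $n^\rho$ hash tables, and is sublinear in query time for every $\rho<1$. For the Euclidean metric, a line of work~\cite{Pan06,Kap15,Chr17,ALRW17} reduced the space to $n^{1+o(1)}$, with query time $n^{(2c^2-1)/c^4+o(1)}$. These results exploit Euclidean geometry.

We know of two approaches that treat the family as a black box. Avarikioti, Emiris, Psarros and Samaras~\cite{AEPS16} turn each hash value into a random bit, and store each point once, at a vertex of the Hamming cube. Their query time is $O(dn^{1-\delta}+n^{H((1-p_1)/2)})$, where $H$ is the binary entropy and $\delta=\Theta((p_1-p_2)^2/(1-p_2))$. This is sublinear for all constants $p_1>p_2$, but the exponent is not controlled by $\rho$. For $p_1=1/\log n$ and $p_2=p_1^2$, ordinary LSH answers queries in time about $\sqrt n$, whereas the saving $n^\delta$ is a constant.

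McCauley~\cite{McC24} replaces each hash table by a function inversion structure~\cite{Hel80,FN99}. This gives near-linear space and query time about $n^{4\rho}$, which is sublinear for $\rho<1/4$. Better algorithms for reporting preimages (see~\cite{DGYZ26}) may move this threshold. However, even an inversion algorithm meeting Yao's lower bound~\cite{Yao90} would charge a factor $s$ in time for a factor $s$ in space. Applied to each table separately, it would give $n^{2\rho}$ and stop at $\rho=1/2$. Inversion also follows long chains of dependent memory accesses.

In this paper the tables are compressed together, so that one point read from memory helps to decode all of them. The dataset stays in a read-only array, in arbitrary order, and everything else that we store is called the \emph{index}. A \emph{read} fetches one point of the array. Reads form a \emph{single batch} if their positions are computed from the query and the index before any point is fetched. They are \emph{oblivious} if their positions depend only on the query and on random choices. We prove the following.

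\begin{itemize}
\item For $\epsilon\in(0,1/2]$ there is $\delta=\Omega(\epsilon^3/\log(1/\epsilon))$ such that every family with $\rho\le1-\epsilon$ and $n^{-\delta}\le p_1\le1/2$ gives an index of $O(dn^{1-\delta})$ words and a single batch of $O(n^{1-\delta})$ reads. Hash evaluations and distance computations obey the same bound as reads (Theorem~\ref{Tmain}). The exponent $\delta$ does not depend on $p_1$.
\item Hashing is not essential. Any ANN structure with polynomial space and polynomially sublinear, non-adaptive probes can be replaced by a polynomially sublinear index and polynomially sublinear oblivious reads, if computation is free (Theorem~\ref{Ttables}).
\item For constants $p_1>p_2$, which is the setting of~\cite{AEPS16}, we obtain all of the following at once: a polynomially sublinear index, polynomially sublinear query \emph{time}, oblivious reads, and $O(d\log n)$ time per update (Theorem~\ref{Tcube}).
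\item For some family, a single batch that must \emph{contain} the answer has size $n^{1-O(p_1)}$ whenever the index has $O(n\log n)$ bits (Theorem~\ref{Tlower}). So no choice of a better hypercube code can remove the dependence on $p_1$ in~\cite{AEPS16}.
\end{itemize}

The index is small enough to be scanned in full. Hence the first result is a cell-probe data structure whose space is $1+o(1)$ times that of the dataset and whose probe count is $O(dn^{1-\delta})$. To our knowledge, no polynomial saving in linear space was known in this generality.

We fall short of the strongest possible statement in two ways. First, when $\rho\ge1/2$ and $p_1\to0$, our decoding step does not run in sublinear time. The result then concerns access to the data, as do the cell-probe upper bounds of~\cite{LW17}. Second, our exponents are small, and do not improve the Euclidean query exponents of~\cite{ALRW17,McC24}.

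The coding idea has several sources. Storing exclusive-ors in which the receiver knows all terms but one is the basis of the pointer jumping protocols of~\cite{PRS97,BS15}, and of coded caching~\cite{MN14}. Shanmugam, Tulino and Dimakis~\cite{STD17} derived caching schemes of polynomial size from the geometric Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov~\cite{AMS12}. Our Lemma~\ref{Lcolor} is a construction of this kind, a placement delivery array in the language of~\cite{YCTC17}. It uses nearly orthogonal directions as in~\cite{FLN02}. To reach every $\rho<1$ we need its two exponents to be almost optimal together, so we give a full proof. The main new step is to use such codes to store hash tables, with the dataset itself as side information.

Section~\ref{Sds} presents the data structures and specializes them to standard metrics. Section~\ref{Slb} proves the lower bound, and the last section lists open questions.

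\section{Data structures}\label{Sds}

A word has $\Theta(\log n)$ bits and a point occupies $\Theta(d)$ words. A hash function and each of its values fit in $O(d)$ words. Sampling or evaluating a hash function, and computing a distance, take time $O(d)$. Points carry a marker bit, so that the all-zero string means ``no point''. The symbol $\tilde O$ hides powers of $\log n$. Throughout, $n$ is sufficiently large in terms of the fixed parameters.

The idea is as follows. Cut the array into blocks of $b$ points, and imagine about $b^\rho$ hash tables for each block. A query wants the same table addresses in every block. We do not store these tables. We store exclusive-ors of entries taken from different blocks and different addresses. To learn one address in all blocks, the query reads about a $1/b$ fraction of the blocks, recomputes their tables, and cancels their entries from the index. The wanted entries of all other blocks are then left exposed. Doing so for $b^\rho$ addresses reads about a $b^{\rho-1}$ fraction of the data.

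\begin{thm}\label{Tmain}
For every $\epsilon\in(0,1/2]$ there is $\delta=\Omega(\epsilon^3/\log(1/\epsilon))$ with the following property. Given a $(p_1,p_2,r,cr)$-sensitive family with $\rho\le1-\epsilon$ and $n^{-\delta}\le p_1\le1/2$, there is a data structure for the $(c,r)$-ANN problem whose index has $O(dn^{1-\delta})$ words. A query makes a single batch of $O(n^{1-\delta})$ reads, and $O(n^{1-\delta})$ hash evaluations and distance computations.

Preprocessing and queries take time $O(dn^{1+\epsilon^2})$. If $\rho\le(1-\epsilon)/2$, the query time is $O(dn^{1-\delta})$.
\end{thm}

We need two lemmas. The first decides which entries are added together. In it, $g$ names a block, $w$ names an address, and $\Gamma_w$ is the set of blocks read for that address.

\begin{lem}\label{Lcolor}
Let $\tau\in(0,1/4]$ and $\kappa\ge1$. Let $\Lambda$ be sufficiently large in terms of $\tau,\kappa$, and let $K\le\Lambda^\kappa$. There are a set $\Gamma$ of size
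$$
F\le \Lambda^{O(\kappa\tau^{-2}\ln(\kappa/\tau))},
$$
subsets $\Gamma_1,\dots,\Gamma_K\subseteq\Gamma$, and a coloring $\chi$ of the pairs $(g,w)$ with $g\in\Gamma\setminus\Gamma_w$, such that:
\begin{enumerate}
\item[(i)] if distinct pairs $(g,w)$ and $(g',w')$ have the same color, then $g'\in\Gamma_w$;
\item[(ii)] there are at most $F\Lambda^{1+\tau}$ colors;
\item[(iii)] $|\Gamma_w|\le F\Lambda^{-1+\tau}$ for all $w$.
\end{enumerate}
They can be constructed in time polynomial in $F$ and $K$.
\end{lem}

\begin{proof}
Put $\sigma=\tau/11$ and $m=\lceil2\kappa\sigma^{-2}\ln\Lambda\rceil$. By Hoeffding's inequality, a vector of $\{\pm1\}^m$ has inner product above $\sigma m$ with at most a fraction $\ee^{-\sigma^2m/2}\le1/K$ of that cube. So a greedy search finds $v_1,\dots,v_K\in\{\pm1\}^m$ with $\langle v_w,v_{w'}\rangle\le\sigma m$ for $w\ne w'$. Let $u_w=v_w/\sqrt m$.

Define $\eta>0$ by $m\eta^2/2=\ln\Lambda$, so that $\sigma^2/(2\kappa)\le\eta^2\le\sigma^2/\kappa$. Set
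$$
\theta=\lceil1/(\sigma\eta)\rceil,\qquad h=\theta\sqrt m,\qquad R=h/\eta,\qquad \zeta=\sigma\eta^2/2 .
$$
Then
\begin{equation}\label{Esmall}
\sqrt m\le\sigma h,\qquad \sqrt m/2\le\zeta R,\qquad m\zeta=\sigma\ln\Lambda .
\end{equation}
Since $\theta$ is bounded in terms of $\tau$ and $\kappa$, we may assume $2\theta\le\Lambda^\sigma$. Let
$$
\Gamma=\{g\in\ZZ^m:\|g\|_2\le R\},\qquad
\Gamma_w=\{g\in\Gamma:|\langle g,u_w\rangle|\ge(1-2\sigma)h\}.
$$
For $g\in\Gamma\setminus\Gamma_w$, let $a$ be the least integer for which $z=g+av_w$ satisfies $\langle z,u_w\rangle\ge h$. Since $|\langle g,u_w\rangle|<h$ and $\langle v_w,u_w\rangle=\sqrt m$, we have $1\le a\le2\theta$ and $\langle z,u_w\rangle<h+\sqrt m$. The color is $\chi(g,w)=(a,z)$.

\emph{Proof of (i).} Let both pairs have color $(a,z)$. If $w=w'$ then $g=g'$, so $w\ne w'$. Then
$$
\langle g',u_w\rangle=\langle z,u_w\rangle-a\langle v_{w'},u_w\rangle\ge h-2\theta\sigma\sqrt m=(1-2\sigma)h .
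$$

For the remaining claims, we count lattice points by the volume of the unit cubes centered at them. By~\eqref{Esmall}, such a cube lies within distance $\zeta R$ of its center. Let $V$ be the volume of the ball of radius $R$. The cubes of $\Gamma$ cover the ball of radius $(1-\zeta)R$, hence
\begin{equation}\label{Evol}
F\ge(1-\zeta)^mV\ge\ee^{-2m\zeta}V=\Lambda^{-2\sigma}V .
\end{equation}

\emph{Proof of (ii).} The points $z$ and $g$ differ only in direction $u_w$, so
$$
\|z\|_2^2\le\|g\|_2^2+\langle z,u_w\rangle^2\le R^2\big(1+(1+\sigma)^2\eta^2\big).
$$
The number of lattice points with this property is at most
$$
V\big(1+(1+\sigma)^2\eta^2\big)^{m/2}(1+\zeta)^m\le V\Lambda^{(1+\sigma)^2+\sigma}\le V\Lambda^{1+4\sigma}.
$$
By~\eqref{Evol}, there are at most $2\theta F\Lambda^{1+6\sigma}\le F\Lambda^{1+\tau}$ colors.

\emph{Proof of (iii).} A point $y$ in a cube of $\Gamma_w$ has $\|y\|_2\le(1+\zeta)R$ and $|\langle y,u_w\rangle|\ge h'$, where $h'=(1-3\sigma)h$. For one choice of sign,
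$$
\|y\pm h'u_w\|_2^2\le\|y\|_2^2-h'^2\le R^2\big(1+3\zeta-(1-6\sigma)\eta^2\big)\le R^2\big(1-(1-8\sigma)\eta^2\big).
$$
Thus these cubes lie in two balls, each of volume at most $V\Lambda^{-1+8\sigma}$. By~\eqref{Evol}, $|\Gamma_w|\le2F\Lambda^{-1+10\sigma}\le F\Lambda^{-1+\tau}$.

Finally, the cubes of $\Gamma$ lie in the ball of radius $2R$, so
$$
F\le(2\pi\ee/m)^{m/2}(2R)^m\le(9\theta/\eta)^m\le(36\kappa/\sigma^3)^m ,
$$
which is the stated bound. Since $\{\pm1\}^m\subseteq\Gamma$, the greedy search and all enumerations take time polynomial in $F$ and $K$.
\end{proof}

For a sufficiently small absolute constant $c_0\in(0,1]$, we write
$$
\gamma(\tau,\kappa)=\frac{c_0\,\tau^2}{\kappa\ln(\kappa/\tau)} .
$$

\begin{lem}\label{Lretrieve}
Let $\tau\in(0,1/4]$ and $\kappa\ge1$. Cut an array of $N$ entries into blocks of length $b\le N^{\gamma(\tau,\kappa)}$, where $b$ is sufficiently large in terms of $\tau,\kappa$. Let $\phi_1,\dots,\phi_K$, with $K\le b^\kappa$, be arbitrary known functions which map the contents of a block to a string of $O(d)$ words.

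There is an index of $O(dNb^{-\tau})$ words such that, for every $W\subseteq[K]$, the values of all $\phi_w$, $w\in W$, on all blocks can be computed from the index and from at most
$$
2|W|\,Nb^{-1+3\tau}
$$
array entries, whose positions depend only on $W$.

Suppose that the nonzero values $\phi_w$ of one block, with their names $w$, can be listed in time $\lambda\ge db$. Then preprocessing takes time $O(\lambda N/b)$, and the computation above takes time $O(dNb^{-\tau}+\lambda|W|Nb^{-2+3\tau})$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{Lcolor} with $\Lambda=b^{1-2\tau}\ge\sqrt b$, and with $2\kappa$ in place of $\kappa$. If $c_0$ is small enough, then $FKb\le N^{1/4}$ and the construction takes time $O(N)$. We store the sets $\Gamma_w$ and the coloring explicitly.

Group the blocks into at most $2N/(Fb)$ \emph{segments} of $F$ blocks, padding with empty blocks. Name the blocks of each segment by the elements of $\Gamma$. For each segment and each color $\alpha$, store the cell
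$$
\bigoplus_{(g,w):\ \chi(g,w)=\alpha}\phi_w(\text{block }g).
$$
By (ii), the number of cells is at most $2(N/b)\Lambda^{1+\tau}\le2Nb^{-\tau}$.

Given $W$, read in every segment the blocks of $\bigcup_{w\in W}\Gamma_w$. By (iii), these contain at most $2|W|N\Lambda^{-1+\tau}\le2|W|Nb^{-1+3\tau}$ entries. Make a copy of the index. For each block $g'$ that was read, list its nonzero values, and cancel $\phi_{w'}(\text{block }g')$ from the cell $\chi(g',w')$ whenever that color is defined.

Let $w\in W$. On blocks that were read, $\phi_w$ is known. If block $g$ was not read, then $g\notin\Gamma_w$, so $\chi(g,w)$ is defined. By (i), every other term of that cell comes from a block of $\Gamma_w$, and has been cancelled. The cell now equals $\phi_w(\text{block }g)$.

The time is spent on copying the index, on listing the values of at most $2|W|Nb^{-2+3\tau}$ blocks, and on $O(|W|N/b)$ lookups.
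\end{proof}

It remains to express LSH in this form. There are two obstacles. The buckets of a query may have very unequal sizes, and evaluating independent hash functions for all tables on every point read would be too expensive. For the first we store the bucket sizes. For the second we draw all tables from a small pool of functions, an idea taken from~\cite{DKT17,Chr19}.

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Let $\tau=\epsilon/6$, $\gamma=\gamma(\tau,3)$ and $\delta=\gamma\epsilon/24$. If $p_2<p_1^4$, replace $p_2$ by $p_1^4$. The new exponent is $1/4\le(1-\epsilon)/2$, so the hypotheses are preserved. Hence we may assume $p_2\ge n^{-4\delta}$.

Let $k\le\log_2 n$ be the largest integer with $p_2^{-k}\le n^\gamma$, and put
$$
b=\lfloor p_2^{-k}\rfloor,\qquad J=\lceil6p_1^{-k}\rceil,\qquad t=\lceil100k/p_1\rceil .
$$
Then $n^{\gamma/2}\le b\le n^\gamma$ and $J\le14b^\rho\le b$.

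\emph{Hash functions.} Sample $kt$ independent functions $h_{l,i}\sim\HH$, for $l\in[k]$ and $i\in[t]$. For each $j\in[J]$, choose independently a uniform tuple $(i_1,\dots,i_k)\in[t]^k$ and a universal hash function with range $[b]$. Let $\psi_j(x)\in[b]$ be the universal hash of $(h_{1,i_1}(x),\dots,h_{k,i_k}(x))$. We store these functions, and the bucket sizes
$$
n_{j,y}=|\{x\in P:\psi_j(x)=y\}|,\qquad j\in[J],\ y\in[b].
$$
This takes $O(d\sqrt n)$ words.

\emph{Blocks.} Choose a prime $N\in[n,2n]$ and pad the array with empty entries. Let $\pi$ be a uniformly random affine permutation of $\ZZ_N$, independent of the hash functions. Regard entry $i$ as lying at position $\pi(i)$; no point is moved. Cut this virtual array into blocks of length $b$. Two given points share a block with probability at most $(b-1)/(N-1)\le b/n$.

For $j\in[J]$ and $y,s\in[b]$, let $\phi_{j,y,s}$ return the $s$-th point $x$ of a block with $\psi_j(x)=y$, or zero if there is none. These are at most $b^3$ functions. We store their index from Lemma~\ref{Lretrieve}, which has $O(dnb^{-\tau})=O(dn^{1-2\delta})$ words.

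\emph{Query.} Compute $y_j=\psi_j(q)$ for all $j$. If $\sum_jn_{j,y_j}>41Jn/b$, let $W$ be empty. Otherwise let
$$
W=\{(j,y_j,s): j\in[J],\ s\in[b],\ s\le1+20\,b\,n_{j,y_j}/n\},
$$
so $|W|=O(J)$. Recover the values of these functions on all blocks. In the same batch, read $3b$ independent uniformly random points of $P$. Among the recovered and the sampled points, return one within distance $cr$ of $q$, if there is one.

\emph{Correctness.} Every recovered point belongs to $P$. Suppose that $\dd_\MM(x^*,q)\le r$ for some $x^*\in P$. If more than $n/b$ points are not far, the sample contains one with probability at least $1-\ee^{-3}$. So assume that at most $n/b$ points are not far. We consider four ways to fail.

First, let $p\ge p_1$ be the collision probability of $x^*$ and $q$ under $\HH$. Let $X_l$ be the fraction of $h_{l,1},\dots,h_{l,t}$ on which they collide, and $X=\prod_lX_l$. Then $\EE X=p^k$ and
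$$
\EE X^2\le p^{2k}\Big(1+\frac1{tp}\Big)^k\le\ee^{1/100}p^{2k}.
$$
By Chebyshev's inequality, $X<p^k/2$ has probability at most $4(\ee^{1/100}-1)<1/20$.

Second, given a pool with $X\ge p^k/2$, the probability that $\psi_j(x^*)\ne y_j$ for all $j$ is at most $\ee^{-Jp_1^k/2}\le\ee^{-3}<1/20$.

Third, a far point $x$ has $\psi_j(x)=y_j$ with probability at most $p_2^k+1/b\le2/b$. By Markov's inequality, far points contribute more than $40Jn/b$ to $\sum_jn_{j,y_j}$ with probability at most $1/20$. The other points contribute at most $Jn/b$.

Fourth, fix hash functions which avoid these three events, and fix $j$ with $\psi_j(x^*)=y_j$. Over the choice of $\pi$, the expected number of other points of this bucket in the block of $x^*$ is at most $bn_{j,y_j}/n$. It exceeds $20$ times this bound with probability at most $1/20$. Otherwise $x^*$ is the value of some $\phi_{j,y_j,s}$ with $(j,y_j,s)\in W$, and is recovered.

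The total failure probability is at most $1/5$.

\emph{Costs.} The number of reads is
$$
O(Jnb^{-1+3\tau}+b)=O(nb^{\rho-1+\epsilon/2})=O(nb^{-\epsilon/2})=O(n^{1-6\delta}).
$$
The number of distance computations, $O(Jn/b+b)$, obeys the same bound. The pool is evaluated on $q$ and on each point read, which costs $kt=\tilde O(n^\delta)$ evaluations per point. So there are $O(n^{1-\delta})$ hash evaluations.

A block has at most $bJ$ nonzero values, and they can be listed in time $\lambda=\tilde O(db(J+n^\delta))$. Preprocessing thus takes time $\tilde O(dn(J+n^\delta))$, and a query takes time
$$
\tilde O\big(dn^{1-2\delta}+dn\,b^{\rho-1+\epsilon/2}(b^\rho+n^\delta)\big).
$$
Both are $O(dn^{1+\epsilon^2})$, because $J\le b\le n^\gamma$ and $\gamma\le\epsilon^2/100$. If $2\rho\le1-\epsilon$, then $b^{2\rho-1+\epsilon/2}\le n^{-6\delta}$, and the query time is $O(dn^{1-\delta})$.
\end{proof}

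\paragraph*{Discussion on parameters.}
The condition $p_1\le1/2$ is only a normalization, since concatenating functions lowers $p_1$ and preserves $\rho$. The lower bound on $p_1$ holds for every family with $p_1=n^{-o(1)}$.

The exponent $\epsilon^3$ has two sources. We can afford a loss of only $b^{O(\epsilon)}$ in Lemma~\ref{Lretrieve}, which forces $\log b$ to be about $\epsilon^2\log n$. On blocks of this length, LSH saves a factor $b^\epsilon$.

The gap between reads and time is the factor $J$: a point is read once, but is cancelled from $J$ cells. If the functions $\phi$ return positions in place of points, each cell shrinks to $O(1)$ words, at the price of a second batch which fetches the recovered candidates.

\subsection{Tables of polynomial size}

Lemma~\ref{Lretrieve} makes no assumption on the functions $\phi_w$, so it applies beyond hashing.

\begin{thm}\label{Ttables}
Fix $\epsilon\in(0,1/2]$ and $\kappa\ge1$. Suppose that, for all large $b$, the $(c,r)$-ANN problem on at most $b$ points is solved by a table of at most $b^\kappa$ cells of $O(d)$ words, built with a random seed of $O(db^\kappa)$ words. Suppose that a query uses only the seed and at most $b^{1-\epsilon}$ cells, whose addresses depend only on the query and the seed.

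Then the problem on $n$ points is solved with an index of $O(dn^{1-\delta})$ words and $O(n^{1-\delta})$ oblivious reads, where
$$
\delta=\Omega\Big(\frac{\epsilon^3}{\kappa\log(\kappa/\epsilon)}\Big).
$$
No bound on running time is claimed.
\end{thm}

\begin{proof}
Let $\tau=\epsilon/6$ and $b=\lfloor n^{\gamma(\tau,\kappa)}\rfloor$. Store one seed, and let $\phi_w$ map a block to cell $w$ of the table built on that block with this seed. A query probes the same set $W$ of addresses in every block. Lemma~\ref{Lretrieve} supplies all these cells with an index of $O(dnb^{-\epsilon/6})$ words and $2b^{1-\epsilon}nb^{-1+\epsilon/2}=2nb^{-\epsilon/2}$ reads. Run the query algorithm on every block, and return any point found. A block which contains a point within distance $r$ returns a valid answer with probability at least $4/5$.
\end{proof}

\subsection{Constant collision probabilities}

Fix $p_1>p_2$ and write $\Delta=p_1-p_2$. We use the projection of~\cite{AEPS16}. The \emph{key} $f(x)\in\{0,1\}^m$ has coordinates $f_l(x)=e_l(h_l(x))$, where $h_l\sim\HH$ and $e_l$ is drawn from a pairwise independent family of maps to $\{0,1\}$. All these choices are independent. Two points differ in coordinate $l$ with probability $(1-p)/2$, where $p$ is their collision probability.

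Let $D(x)=\|f(x)-f(q)\|_1$ and $\beta=\ee^{-\Delta^2m/32}$. By Hoeffding's inequality, each of the following holds with probability at least $1-\beta$:
\begin{align}
D(x^*)&\le\Big(\frac{1-p_1}2+\frac\Delta8\Big)m &&\text{for a fixed $x^*$ with $\dd_\MM(x^*,q)\le r$},\label{Enear}\\
D(x)&\ge\Big(\frac{1-p_2}2-\frac\Delta8\Big)m &&\text{for a fixed far point $x$}.\label{Efar}
\end{align}
When both hold, $D(x)-D(x^*)\ge\Delta m/4$.

\begin{cor}\label{Ccube}
For any fixed $p_1>p_2$, a $(p_1,p_2,r,cr)$-sensitive family yields an index of $O(dn^{1-\delta})$ words and $O(n^{1-\delta})$ oblivious reads, with $\delta=\Omega(\Delta^2/\log(2/\Delta))$. No bound on running time is claimed.
\end{cor}

\begin{proof}
For $b$ points, take $m=\lceil32\Delta^{-2}\ln(10b)\rceil$. As in~\cite{KOR00}, store for every $y\in\{0,1\}^m$ a point whose key is closest to $y$. The query probes cell $f(q)$ and tests that point. With probability at least $9/10$, \eqref{Enear} holds and \eqref{Efar} holds for all far points, so the point is not far. Apply Theorem~\ref{Ttables} with $\epsilon=1/2$ and $\kappa=64\Delta^{-2}$.
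\end{proof}

With a smaller exponent, the whole query can be made to run in sublinear time. Here the key itself serves as the direction of the shift, so each point enters only one cell.

\begin{thm}\label{Tcube}
For any fixed $p_1>p_2$, a $(p_1,p_2,r,cr)$-sensitive family yields a data structure for the $(c,r)$-ANN problem with an index of $O(dn^{1-\delta})$ words, preprocessing time $O(dn\log n)$, query time $O(dn^{1-\delta})$ and oblivious reads, where
$$
\delta=\Omega\big(\Delta^6/\log(2/\Delta)\big).
$$
If an array entry is overwritten, the index is updated in time $O(d\log n)$ from its old and new value. The success guarantee holds for updates and queries chosen independently of the random choices.
\end{thm}

\begin{proof}
Let $L=\lceil64/\Delta^2\rceil$ and $m=\lfloor\ln n/(2\ln L)\rfloor$. Then $1/\beta\le L^m\le\sqrt n$. Put
$$
U=\lceil160\beta n/L^m\rceil,\qquad M=L^mU,
$$
so that $160\beta n\le M\le161\beta n\le n$.

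\emph{Index.} Let $\pi$ be a random affine permutation of $\{0,\dots,N-1\}$, for a prime $N\in[n,2n]$. Identify the residues modulo $M$ with \emph{labels} $(g,u)\in\{0,\dots,L-1\}^m\times[U]$. Position $i$ gets the label $(g_i,u_i)$ of $\pi(i)\bmod M$. Each label corresponds to at most $2N/M$ values of $\pi(i)$.

The point $x_i$ at position $i$ is assigned to the \emph{slot}
$$
\big(g_i+f(x_i),\,u_i\big)\in\{0,\dots,L\}^m\times[U],
$$
with addition over the integers. As in an invertible Bloom table~\cite{GM11}, a slot stores only the number of its points and their exclusive-or. There are
$$
(L+1)^mU\le\ee^{m/L}M=O(n\sqrt\beta)
$$
slots. Adding or removing a point takes time $O(dm)$.

\emph{Query.} Let $y=2f(q)-\mathbf 1\in\{\pm1\}^m$, and define
$$
s(g)=\Big\langle g-\frac{L-1}2\,\mathbf 1,\ y\Big\rangle,\qquad \mu=\ee^{-\Delta^2m/(32L^2)}\ge\sqrt\beta .
$$
Read all positions $i$ with $s(g_i)\ge\Delta m/8$. By Hoeffding's inequality this condition holds for at most a fraction $\mu$ of the vectors $g$, so there are at most $2\mu N$ such positions. They are listed by means of $\pi^{-1}$. Remove their points from a copy of the index. Test these points, the point in every slot whose count is now one, and $\lceil3/\beta\rceil$ uniformly sampled points. Every point tested belongs to $P$.

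The time is $O(d\mu n\log n)$, and $\mu=\Theta(n^{-2\delta})$ for $\delta=\Delta^2/(128L^2\ln L)$.

\emph{Correctness.} Let $x^*$, with label $(g^*,u^*)$, be within distance $r$ of $q$. If more than $\beta n$ points are not far, the sample succeeds with probability at least $1-\ee^{-3}$. Assume otherwise.

Call a point other than $x^*$ \emph{exceptional} if it is not far, or if it violates~\eqref{Efar}. The expected number of exceptional points is at most $2\beta n$. Given the keys and the value of $\pi$ at the position of $x^*$, at most one label puts another given point in the slot of $x^*$. The point receives that label with probability at most $2N/(M(N-1))\le4/M$. So this slot contains an exceptional point with probability at most $8\beta n/M\le1/20$.

Moreover, \eqref{Enear} fails with probability at most $\beta$. Since $\pi$ is independent of $y$, the event $s(g^*)<-\Delta m/8$ has probability at most $2\mu$. For large $n$, all three events are avoided with probability at least $4/5$.

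In that case, let $x_i$ be any other point in the slot of $x^*$, so that $g_i+f(x_i)=g^*+f(x^*)$. Every $x$ satisfies $D(x)=\|f(q)\|_1-\langle f(x),y\rangle$, hence
$$
s(g_i)=s(g^*)+D(x_i)-D(x^*)\ge-\frac{\Delta m}8+\frac{\Delta m}4=\frac{\Delta m}8 .
$$
Therefore $x_i$ was read and removed. Either $x^*$ was read as well, or it is alone in its slot. In both cases it is tested.
\end{proof}

\subsection{The $\ell_2$ and $\ell_1$ cases}

Consider the families of~\cite{DIIM04}, which project to a Gaussian or Cauchy direction and cut the line into intervals of length $r$. Their collision probability is a smooth function of the distance, with strictly negative derivative. So $\Delta=\Omega(\xi)$ for $c=1+\xi$ and $\xi\in(0,1]$.

For every such fixed $c$, Theorem~\ref{Tcube} gives an index of $O(dn^{1-\delta})$ words and query time $O(dn^{1-\delta})$, with $\delta=\Omega(\xi^6/\log(2/\xi))$. If only the index and the reads are counted, Corollary~\ref{Ccube} gives $\delta=\Omega(\xi^2/\log(2/\xi))$. Up to the logarithm, this is the order of the exponent in~\cite{AEPS16}, now with sublinear extra space and with reads that ignore the data.

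\subsection{The case of small Jaccard similarity}

Let the points be nonempty subsets of $[d]$. We seek a set of Jaccard similarity at least $s_2$ with the query, given that some set has similarity at least $s_1$. Under min-wise hashing~\cite{BCFM00}, the collision probability equals the similarity.

Take $s_1=n^{-o(1)}\le1/2$ and $s_2=s_1^{a}$, for any constant $a>1$. Then $\rho=1/a$, and Theorem~\ref{Tmain} gives an index of $dn^{1-\Omega(1)}$ words and $n^{1-\Omega(1)}$ reads. When $s_1\to0$ and $a\le4$, neither the bound of~\cite{AEPS16} nor the black-box bound of~\cite{McC24} saves a polynomial factor in near-linear space.

\section{A lower bound for candidate lists}\label{Slb}

A \emph{candidate scheme} has an index of $S$ bits, which may be any function of the dataset and of free shared randomness. From the query, the index and the randomness, it computes a list of at most $T$ positions. It succeeds if one of them holds a point that is not far. Computation and access to the index are free.

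The structure of~\cite{AEPS16} is a candidate scheme with $S=O(n\log n)$. The same holds for any method that keeps $O(1)$ tables of point identifiers and scans buckets selected from those tables. For function inversion, a related bound on algorithms which must query their output appears in~\cite{GGPS23}.

\begin{thm}\label{Tlower}
Let $0<p_2<p_1\le1/2$ and $n\ge4$. There is a Hamming space of dimension $d=\lceil12p_2^{-1}\ln n\rceil$, with a $(p_1,p_2,r,cr)$-sensitive family, in which every candidate scheme for the $(c,r)$-ANN problem satisfies
$$
T\ge\frac n4\cdot2^{-4p_1S/n}.
$$
\end{thm}

\begin{proof}
Take $\MM=\Sigma^d$ with $|\Sigma|=\lceil2/p_2\rceil$. Sampling a coordinate is $(p_1,p_2,r,cr)$-sensitive for $r=(1-p_1)d$ and $cr=(1-p_2)d$.

Let $x_1,\dots,x_n\in\MM$ be independent and uniform, and let $i^*\in[n]$ be uniform. Let $A\subseteq[d]$ contain each coordinate independently with probability $2p_1$. The query $q$ copies $x_{i^*}$ on $A$ and is uniform elsewhere. By Chernoff bounds, $x_{i^*}$ is farther than $r$ from $q$ with probability at most $\ee^{-p_1d/4}\le n^{-2}$. Each other point is within distance $cr$ with probability at most $\ee^{-p_2d/6}\le n^{-2}$. So the list contains $i^*$ with probability at least $\frac45(1-\frac1n)>\frac12$. Fix the shared randomness so that this remains true.

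Let $Z$ be the index, and let $\II$ denote mutual information in bits. We may assume $T\le n$. Fano's inequality for lists gives
$$
\II(i^*;Z,q)\ge\tfrac12\log_2(n/T)-1 .
$$
Both $Z$ and $q$ are, individually, independent of $i^*$. Hence $\II(i^*;Z,q)=\II(i^*;q\mid Z)\le\II(Z;q\mid i^*)$.

Given $i^*=i$, the query is generated from $A$, the restriction $x_{i,A}$, and independent noise. The coordinates of $x_i$ are independent, so conditioning on more of them can only increase the information that $Z$ has about another one. Therefore
$$
\II(Z;q\mid i^*=i)\le\EE_A\,\II(Z;x_{i,A})
\le\EE_A\sum_{l\in A}\II(Z;x_{i,l}\mid x_{i,1},\dots,x_{i,l-1})=2p_1\,\II(Z;x_i).
$$
The points are independent too, so $\sum_i\II(Z;x_i)\le S$. Altogether, $\frac12\log_2(n/T)-1\le2p_1S/n$.
\end{proof}

For example, let $p_1=1/\log n$ and let $\rho<1$ be constant, so that $d$ is polylogarithmic. A candidate scheme with $O(n\log n)$ index bits needs $\Omega(n)$ reads. On the same space, Theorem~\ref{Tmain} uses $n^{1-\Omega(1)}$ index bits and a single batch of $n^{1-\Omega(1)}$ reads.

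\section{Conclusion}

For any LSH family with exponent bounded away from one and $p_1=n^{-o(1)}$, a polynomially sublinear index and one polynomially sublinear batch of reads solve the near neighbor problem. The extra tables of LSH are therefore not needed to obtain a polynomial saving in access to the data.

Three questions remain. Can the decoding be done in sublinear time when $1/2\le\rho<1$ and $p_1\to0$? This would require cancelling a point from $J$ cells in much less than $J$ steps on average. Can the saving in the exponent, now about $(1-\rho)^3$, be raised to the order $1-\rho$ that LSH attains with superlinear space? Finally, our constants are far from practical and we have no implementation. The structure of Theorem~\ref{Tcube} is the natural one to tune, since it needs only hypercube keys, counters and exclusive-ors.

\end{document}
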